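# The Price of Free Data Allocation in Distributed Functional Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient descent functional learning (DGDFL) averages gradient descent estimators computed on $m$ machines. With $N$ observations split at random, it attains the rate $N^{-(2\theta+1)/(2\theta+\alpha+1)}$ for every regularity index $\theta>0$, where $\alpha$ is the capacity index. We determine what remains of this guarantee when the machine that stores a curve may depend on the curve. Under the usual assumptions alone, no average of local estimators is uniformly consistent, even with two machines. For predictors with bounded marginal densities, $\alpha<1/2$ and $2\le m\le\sqrt N$, we prove that the minimax rate over all averages of arbitrary local estimators is
$$\Big(\frac{m^{2\alpha}}{N}\Big)^{\frac{b}{b+\alpha}}+\frac{m^2}{N},\qquad b=\min\{2\theta+1,2\},$$
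with no logarithmic gap. Thus every averaging rule saturates at $\theta=1/2$, and no unbounded number of machines is free of cost. DGDFL attains this rate with a new stopping time. The lower bound persists with any amount of locally stored unlabeled data.

**Keywords:** functional linear model, divide and conquer, gradient descent, data allocation, minimax lower bound, saturation, semi-supervised learning

## 1 Introduction

A basic problem of functional data analysis is to predict a scalar from a random curve. We consider the functional linear model
$$Y=\int_\Omega X(x)\beta^*(x)\,dx+\epsilon ,$$
where $\Omega$ is a compact domain, $X$ is a centered random element of $L^2(\Omega)$, and the centered noise $\epsilon$ is independent of $X$. An estimator $\widehat\beta$ is built from a sample $D=\{(X_i,Y_i)\}_{i=1}^N$ of independent copies of $(X,Y)$. Its excess risk is
$$\mathcal E(\widehat\beta)=\mathbb E_X\langle \widehat\beta-\beta^*,X\rangle^2 .$$

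The reproducing kernel approach to this model goes back to Yuan and Cai [18]. It was combined with divide and conquer [19] by Tong [15] and by Liu and Shi [6]. Yu, Fan, Shi and Zhou [17] then introduced the iterative method DGDFL. The sample is divided into $D_1,\dots,D_m$, of sizes $n_1,\dots,n_m$. Given a Mercer kernel $K$ with integral operator $L_K$, machine $j$ starts at $\beta_{0,D_j}=0$ and computes
$$\beta_{k+1,D_j}=\beta_{k,D_j}-\frac{\gamma_k}{n_j}\sum_{i\in D_j}\big(\langle\beta_{k,D_j},X_i\rangle-Y_i\big)L_KX_i .$$
The output is $\overline{\beta_{t,D}}=\sum_j\frac{n_j}{N}\beta_{t,D_j}$. Three conclusions of [17] stand out. The optimal rate holds without saturation in the regularity index, it survives a polynomially growing number of machines, and unlabeled curves allow still more machines.

The method is motivated in [17] by records held in separate hospitals or financial institutions, and the introduction there presents the allocation of data to machines as essentially unrestricted. The proofs treat each $D_j$ as an i.i.d. sample from the whole population, which is justified when the allocation ignores the data. In the motivating examples, however, the place where a curve is stored is related to the curve. We ask how far the three conclusions extend to such allocations. The pooled sample remains i.i.d., all machines share the same slope and noise law, and their sample sizes are comparable.

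We find the minimax rate for this problem, and it shows that none of the three conclusions extends. The lower bound covers every method that adds up locally computed functions, however those functions are computed. The matching upper bound is attained by DGDFL itself, so no other local algorithm can improve its worst-case rate. These results do not contradict the theorems of [17]. They identify the cost of removing the sampling hypothesis used there.

## 2 Main results and discussions

Fix a Mercer kernel $K$ whose reproducing kernel Hilbert space is dense in $L^2(\Omega)$. Let $C$ be the covariance function of $X$, assumed continuous, and write
$$Z=L_K^{1/2}X,\qquad f=L_K^{-1/2}\beta^*,\qquad T=L_K^{1/2}L_CL_K^{1/2}=\mathbb E[Z\otimes Z].$$
Then $Y=\langle f,Z\rangle+\epsilon$ and $\mathcal E(L_K^{1/2}h)=\|T^{1/2}(h-f)\|^2$. Fix $\theta\ge0$, $\alpha\in(0,1]$ and $c_0,\kappa,R,\sigma>0$. The conditions of [17] are
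$$\mathcal N(\lambda):=\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big)\le c_0\lambda^{-\alpha}\ \text{ for all }\lambda>0,\qquad \|Z\|\le\kappa, \tag{1}$$
$$f=T^\theta g^*\ \text{ with }\ \|g^*\|\le R,\qquad \mathbb E\epsilon^2\le\sigma^2. \tag{2}$$

The relevant range is $\alpha\le1/2$. Indeed, $L_K$ and $L_C$ are of trace class, so $\operatorname{Tr}T^{1/2}\le(\operatorname{Tr}L_K\operatorname{Tr}L_C)^{1/2}<\infty$. Since $u/(u+\lambda)\le\sqrt{u/\lambda}$, every such model satisfies the capacity condition with $\alpha=1/2$ and some $c_0$.

We also use a density condition with a constant $\Lambda\ge1$:
$$\begin{gathered}\text{for every }k\ge1\text{ and every bounded linear }A:L^2(\Omega)\to\mathbb R^k\text{ with }ATA^*=I_k,\\ AZ\text{ has a density bounded by }\Lambda^k.\end{gathered}\tag{3}$$
Rudelson and Vershynin [12, Theorem 1.1] proved that if a random vector has independent coordinates with densities at most $a$, then each $k$-dimensional orthogonal projection of it has density at most $(Ma)^k$, with $M$ absolute. Hence (3) holds, for any kernel, for the predictors with independent uniform scores used in both simulations of [17].

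Let $\mathcal P_\Lambda$ be the class of models satisfying (1)–(3), and let $\mathcal P_\infty$ be the class satisfying (1)–(2).

An **allocation** assigns each observation to one of the $m$ machines. It may use $X_1,\dots,X_N$ and randomness independent of the data, and it must satisfy
$$\frac N{2m}\le n_j\le\frac{2N}m,\qquad j=1,\dots,m. \tag{4}$$

An **averaging rule** is an estimator of the form
$$\widehat\beta=\sum_{j=1}^m\psi_j(D_j,\mathbf n),\qquad \mathbf n=(n_1,\dots,n_m),$$
where the $\psi_j$ are measurable maps into $L^2(\Omega)$. They may use private randomness and may depend on $N$, $m$, $K$ and the parameters of the class. Weights are absorbed into the $\psi_j$. DGDFL is an averaging rule, and so are averages of ridge, principal component, bias-corrected or locally cross-validated estimators.

The worst-case risk of a rule is
$$\mathcal R_\Lambda(\widehat\beta)=\sup_{\mathcal P_\Lambda}\ \sup_{\text{allocations}}\ \mathbb E\,\mathcal E(\widehat\beta).$$
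Throughout, we put
$$b=\min\{2\theta+1,2\},\qquad \Phi(N,m)=\Big(\frac{m^{2\alpha}}N\Big)^{\frac b{b+\alpha}}+\frac{m^2}N .$$
Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\theta,\alpha,c_0,\kappa,R,\sigma$ and, in upper bounds, on $\Lambda$.

### 2.1 Lower bound for all averaging rules

**Theorem 1.** *There is an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and $2\le m\le N/(16\log N)$, every averaging rule satisfies*
$$\mathcal R_\Lambda(\widehat\beta)\gtrsim\min\{1,\Phi(N,m)\}\qquad\text{and}\qquad\mathcal R_\infty(\widehat\beta)\gtrsim1 .$$
*Both bounds hold already for Gaussian noise.*

The second bound shows that some condition beyond (1)–(2) is necessary. The first shows that, even under (3), two machines force a risk of at least order $N^{-2/(2+\alpha)}$, however large $\theta$ is. This is the rate at $\theta=1/2$, the saturation point of regularized least squares that DGDFL overcomes under random splitting.

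### 2.2 Distributed gradient descent functional learning algorithm

Let the stepsizes and the number $t$ of iterations be fixed in advance, with $0<\gamma_k\le\kappa^{-2}$. This includes the stepsizes of [17]. Put $\tau=\sum_{k<t}\gamma_k$.

**Theorem 2.** *Let $\Lambda<\infty$. There is a constant $c_*>0$ such that, if $m\ge2$, $1\le\tau\le N$ and*
$$m\,\tau^\alpha(\log N)^2\le c_*N, \tag{5}$$
*then*
$$\mathcal R_\Lambda\big(\overline{\beta_{t,D}}\big)\lesssim\Big(\frac{m^2}\tau\Big)^b+\frac{m^2+\tau^\alpha}N .$$

Optimizing $\tau$ gives the minimax rate.

**Corollary 1.** *Let $\Lambda_0\le\Lambda<\infty$ and let $N$ be sufficiently large. Suppose that $\alpha<1/2$ and $2\le m\le\sqrt N$, or that $\alpha=1/2$ and $2\le m\le c_*\sqrt N/(\log N)^2$. Then*
$$\inf_{\text{averaging rules}}\mathcal R_\Lambda(\widehat\beta)\asymp\Phi(N,m).$$
*DGDFL attains this rate when $\tau_*/2\le\tau\le\tau_*$, where $\tau_*=\min\{N,(m^{2b}N)^{1/(b+\alpha)}\}$.*

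For $\alpha<1/2$ and $m$ in the range of Theorem 1, this has the following consequences.

- If $\theta\le1/2$, the rate $N^{-(2\theta+1)/(2\theta+\alpha+1)}$ is attainable exactly when $m$ is bounded.
- If $\theta>1/2$, that rate is unattainable for every $m\ge2$.
- Uniform consistency is possible exactly when $m=o(\sqrt N)$.
- The term $m^2/N$ dominates once $m\ge N^{\alpha/(2(b+\alpha-\alpha b))}$.

The next result shows that the first term of Theorem 2 is sharp at each stopping time $\tau\ge m^2$.

**Theorem 3.** *Under the assumptions of Theorem 1, for every $\tau>0$,*
$$\mathcal R_\Lambda\big(\overline{\beta_{t,D}}\big)\gtrsim\min\{1,m^2/\tau\}^b .$$

The stopping time of [17] has $\tau=O(N^{1/(2\theta+\alpha+1)})$. For $\theta>1/2$ and two machines, its worst-case risk is therefore at least of order $N^{-2/(2\theta+\alpha+1)}$, which deteriorates as $\theta$ grows. It is not uniformly consistent once $m\ge N^{1/(2(2\theta+\alpha+1))}$. For $\theta>1/2$, this threshold lies inside the range of $m$ allowed by [17, Theorem 4] under random splitting.

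### 2.3 Semi-supervised averaging rules

Suppose that $N^*-N$ further independent copies of $X$ are observed without responses. The allocation now distributes all $N^*$ curves. It obeys (4), and each machine holds between $N^*/(2m)$ and $2N^*/m$ curves in total. The map $\psi_j$ may also use the unlabeled curves of machine $j$ and all the counts. The semi-supervised DGDFL of [17] is such a rule.

**Theorem 4.** *(a) Theorem 1 holds for semi-supervised averaging rules, with the same constants, for every $N^*\ge N$.*

*(b) If the pooled covariance $C$ is given to every machine, there is an averaging rule with $\mathbb E\,\mathcal E(\widehat\beta)\lesssim N^{-(2\theta+1)/(2\theta+\alpha+1)}$ on $\mathcal P_\infty$, for every $m$ and every allocation.*

Part (b) is elementary. It shows that the loss comes from the machines' ignorance of the pooled covariance. By part (a), their own unlabeled curves cannot make up for this.

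### 2.4 Some further remarks

**Remarks on earlier work.** Sufficient conditions on $m$ for distributed gradient descent and spectral algorithms appear in [4, 5, 10, 17] and, most recently, in [8]. Necessary conditions for splines and kernel ridge regression appear in [7, 13], and the limits of specific weighting schemes are studied in [14]. All of these concern identically distributed local samples.

For parametric models, it is known that heterogeneous or non-random storage can make simple averaging inefficient. Matrix weights [3] and an extra round of communication [16] have been proposed as remedies. The closest negative result that we know is due to Dobriban and Sheng [2]. They show that averaged least squares can have arbitrarily poor efficiency with two machines under elliptical designs. These works analyze particular estimators. We know of no earlier minimax rate under covariate-dependent allocation, and no earlier lower bound in that setting for arbitrary local estimators.

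**Remarks on the proofs.** In the lower bound, each machine receives curves close to a single line, with transverse variance $m^2$ times smaller than in the population. If it estimates the slope in the transverse directions, its variance is large. If it does not, its output essentially points along its own line, and changing the lines one machine at a time biases the sum. We use the Hammersley–Chapman–Robbins inequality [1] and the classical device of averaging over a compact group.

The upper bound adapts the PAC-Bayesian approach to small eigenvalues of Oliveira [11] and Mourtada [9]. Its main step shows that an allocation can shrink the $k$-th smallest relative eigenvalue only by a factor of order $m^{2/k}$.

**Remarks on scope.** The lower bounds are minimax statements, so the hard models depend on $N$ and $m$. Their local sample sizes are multinomial with mean $N/m$, rather than exactly equal. The class bounds $\|L_K^{1/2}X\|$ uniformly but does not bound $\sup_xC(x,x)$ uniformly. For $\alpha=1/2$, we have not matched the lower bound when $m$ is between $\sqrt N/(\log N)^2$ and $\sqrt N$. Finally, the restriction to averaging matters: machines that transmit their empirical operators and the sums $\sum_iY_iZ_i$ can reproduce the single-machine estimator.

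## 3 Preliminary results

### 3.1 Representation of the iterates

Put $\pi_t(u)=\prod_{k<t}(1-\gamma_ku)$ and $g_t(u)=(1-\pi_t(u))/u$. For $0\le u\le\kappa^2$,
$$0\le\pi_t(u)\le e^{-\tau u},\qquad 0\le g_t(u)\le\min\{\tau,1/u\}\le\frac2{u+1/\tau}. \tag{6}$$
Let $\widehat T_j=n_j^{-1}\sum_{i\in D_j}Z_i\otimes Z_i$, so that $\|\widehat T_j\|\le\kappa^2$. As in [17], induction on $t$ gives
$$L_K^{-1/2}\beta_{t,D_j}=f-\pi_t(\widehat T_j)f+g_t(\widehat T_j)\frac1{n_j}\sum_{i\in D_j}\epsilon_iZ_i . \tag{7}$$

### 3.2 Basic lemmas

Both lemmas are standard, and we include their short proofs.

**Lemma 1.** *Let $\mathbb P_f$ be the law of $n$ independent pairs $(Z,\langle f,Z\rangle+\epsilon)$, with $Z$ bounded and $\epsilon\sim N(0,\sigma^2)$, together with any independent variables whose law does not involve $f$. For every real statistic $S\in L^2(\mathbb P_f)$ and every $h$,*
$$|\mathbb E_{f+h}S-\mathbb E_fS|^2\le\Big[\big(\mathbb E\,e^{\langle Z,h\rangle^2/\sigma^2}\big)^n-1\Big]\operatorname{Var}_fS .$$

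*Proof.* The difference of the means is the covariance under $\mathbb P_f$ of $S$ and $d\mathbb P_{f+h}/d\mathbb P_f$. The variance of this likelihood ratio is the expression in square brackets. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $H(W,z)\in\{0,1\}$ be jointly measurable, and let $\Pi_0$ be a probability measure on the parameter $W$. With probability at least $1-\delta$, every probability measure $\Pi$ satisfies*
$$\sum_{i=1}^N\int H(W,Z_i)\,d\Pi\le2N\int\mathbb EH(W,Z)\,d\Pi+\mathrm{KL}(\Pi\|\Pi_0)+\log\frac1\delta .$$

*Proof.* Put $F(W)=\sum_iH(W,Z_i)-2N\,\mathbb EH(W,Z)$. Since $1+(e-1)p\le e^{2p}$, we have $\mathbb Ee^{F(W)}\le1$. Markov's inequality gives $\int e^Fd\Pi_0\le1/\delta$ with probability at least $1-\delta$. Conclude by the Donsker–Varadhan inequality $\int F\,d\Pi\le\mathrm{KL}(\Pi\|\Pi_0)+\log\int e^Fd\Pi_0$. ∎

## 4 Analysis of averaging rules

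### 4.1 A family of models and allocations

Identify $\mathbb R^d$, $d\ge2$, with the span of the first $d$ eigenfunctions $e_1,\dots,e_d$ of $L_K$. These functions are continuous and have positive eigenvalues. Hence every bounded centered $Z\in\mathbb R^d$ comes from a predictor $X=L_K^{-1/2}Z$ with continuous covariance.

For such predictors, we may project each $\psi_j$ onto this span and apply $L_K^{-1/2}$. We therefore regard $\psi_j$ as $\mathbb R^d$-valued. The excess risk becomes $\|T^{1/2}(\sum_j\psi_j-f)\|^2$.

Choose numbers $a_1,\dots,a_m$ with
$$\sum_ja_j=0,\qquad1\le|a_j|\le4,\qquad|a_i-a_j|\ge1/m\quad(i\ne j). \tag{8}$$
For example, with $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$, take the numbers $1+\frac{i-1/2}{m_1}$ for $1\le i\le m_1$ and $-\frac{m_1}{m_2}\big(1+\frac{i-1/2}{m_2}\big)$ for $1\le i\le m_2$.

Put $c_1=\min\{c_0/2,\kappa^2/16\}$. Fix $\nu_0\in(0,1]$ with $5(38\nu_0)^\alpha\le c_0/2$ and $18\sqrt{\nu_0}\le\kappa$. The parameters of the construction satisfy
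$$0<\nu_2\le\nu_1\le\nu_0,\qquad\lambda=\nu_2/m^2,\qquad2\le d\le3+c_1\lambda^{-\alpha}.$$

Let $\xi$ be uniform on $[-2,-1]\cup[1,2]$. Independently, let $G$ be a standard Gaussian vector in $\mathbb R^d$ conditioned on $\|G\|^2\le2d$. The conditioning event has probability at least $1/2$, and $\mathbb EGG^\top=\zeta I$ for some $\zeta\in(0,1]$. For $v\in\mathbb R^d$, let $Q_v$ be the law of $\xi v+\sqrt\lambda\,G$.

Machine $j$ has two possible directions,
$$v_{j,s}=s\sqrt{\nu_1}\,e_1+\frac{a_j}s\sqrt{\nu_2}\,e_2,\qquad s\in\{1,2\}.$$
The product of the two coordinates does not depend on $s$. For $\mathbf s\in\{1,2\}^m$, define the pooled law
$$Q_{\mathbf s}=\frac1m\sum_{j=1}^mQ_{v_{j,s_j}} .$$

**Lemma 3.** *The covariance of $Q_{\mathbf s}$ is $T_{\mathbf s}=\operatorname{diag}(T_{11},T_{22},\zeta\lambda,\dots,\zeta\lambda)$, with*
$$\nu_1\le T_{11}\le38\nu_1,\qquad\nu_2/2\le T_{22}\le38\nu_2 .$$
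*The law $Q_{\mathbf s}$ and all its images under orthogonal maps of $\mathbb R^d$ satisfy (1). They also satisfy (3) with an absolute constant $\Lambda_0$.*

*Proof.* Since $\mathbb E\xi^2=7/3$, the entry $T_{12}$ equals $\frac73\sqrt{\nu_1\nu_2}\,m^{-1}\sum_ja_j=0$. The diagonal bounds follow from $1\le s^2\le4$, $1/4\le a_j^2/s^2\le16$ and $\lambda\le\nu_2/4$.

Next, $\|Z\|\le2\sqrt{20\nu_0}+\sqrt{6\nu_0+2c_1}\le\kappa$. For every $u>0$,
$$\mathcal N(u)\le u^{-\alpha}\operatorname{Tr}T_{\mathbf s}^\alpha\le u^{-\alpha}\big(2(38\nu_0)^\alpha+3\nu_0^\alpha+c_1\big)\le c_0u^{-\alpha}.$$
This proves (1).

For (3), replace $G$ by an unconditioned Gaussian vector, at the cost of a factor $2$ in the density. The last $d-2$ coordinates are then independent $N(0,\lambda)$ variables, independent of the first two. Under $Q_{v_{j,s}}$, the rescaled first two coordinates are
$$y_1=\frac{\langle Z,e_1\rangle}{\sqrt{\nu_1}}=s\xi+\sqrt{\lambda/\nu_1}\,G_1,\qquad y_2=\frac{\langle Z,e_2\rangle}{\sqrt{\nu_2}}=\frac{a_j\xi}s+\frac{G_2}m .$$
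The mixture $Q_{\mathbf s}$ is at most the sum of the two mixtures in which all $s_j$ equal the same value $s$. Fix this value, and let $M$ denote absolute constants.

Given $\xi$, the variables $y_1$ and $y_2$ are independent, and $y_2$ has density
$$\frac1{\sqrt{2\pi}}\sum_je^{-m^2(y_2-a_j\xi/s)^2/2}\le e^{16-y_2^2/8}\sum_je^{-m^2(y_2-a_j\xi/s)^2/4}\le Me^{-y_2^2/8}.$$
The first inequality uses $|a_j\xi/s|\le8$. The second uses the fact that the points $ma_j\xi/s$ are $1/2$-separated, by (8).

The variable $s\xi$ is supported in $[-4,4]$ and has density at most $1/2$. So $y_1$ has density at most $\frac12\mathbb P(|G_1|\ge|y_1|-4)\le Me^{-y_1^2/8}$. Integrating over $\xi$, the joint density of $(y_1,y_2)$ is at most $Me^{-(y_1^2+y_2^2)/8}$.

Consequently, for an absolute constant $\Lambda_0\ge1$, we have the inequality of measures
$$Q_{\mathbf s}\le\Lambda_0\,N(0,T'),\qquad T'=\operatorname{diag}(38\nu_1,38\nu_2,\lambda,\dots,\lambda)\succeq T_{\mathbf s}.$$
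If $AT_{\mathbf s}A^*=I_k$, then $AT'A^*\succeq I_k$. Thus $AZ$ has density at most $\Lambda_0(2\pi)^{-k/2}\le\Lambda_0^k$. Conditions (1) and (3) are orthogonally invariant, which finishes the proof. ∎

We now define the allocation for the pooled law $Q_{\mathbf s}$. Draw labels $J_i$, independently given the curves, with
$$\mathbb P(J_i=j\mid Z_i)=\frac1m\,\frac{dQ_{v_{j,s_j}}}{dQ_{\mathbf s}}(Z_i).$$
The labels are then independent and uniform on $\{1,\dots,m\}$. Given $J_i=j$, the law of $Z_i$ is $Q_{v_{j,s_j}}$.

Let $\mathcal B$ be the event that the label counts satisfy (4). On $\mathcal B$, allocate according to the labels. Otherwise, allocate cyclically. Chernoff's inequality and $N/m\ge16\log N$ give
$$\mathbb P(\mathcal B^c)\le2me^{-N/(8m)}\le2/N\le1/4 .$$
Given $\mathcal B$, the law of $\mathbf n$ is the same in all these models. Given also $\mathbf n$, the local samples are independent, and the curves of $D_j$ are i.i.d. with law $Q_{v_{j,s_j}}$. The noise is always $N(0,\sigma^2)$. Rotated models are treated in the same way.

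### 4.2 Error decomposition

Fix an averaging rule with $r:=2\mathcal R_\Lambda(\widehat\beta)<\infty$, and condition on $\mathcal B$ from now on. In each model above whose slope satisfies (2), the conditional risk is at most $r$.

Given $\mathbf n$, the $\psi_j$ are independent. Their sum is square integrable because $T_{\mathbf s}$ is nonsingular, so each of them is square integrable. When machine $j$ has design $Q_v$ and the slope is $f$, define
$$\varphi_j(v,f)=\mathbb E\psi_j,\qquad V_j(v,f)=\mathbb E\operatorname{Cov}(\psi_j\mid\mathbf n).$$
These quantities do not depend on the directions of the other machines. The bias–variance decomposition given $\mathbf n$, followed by Jensen's inequality, yields
$$\Big\|T_{\mathbf s}^{1/2}\Big(\sum_j\varphi_j(v_{j,s_j},f)-f\Big)\Big\|^2+\sum_j\operatorname{Tr}\big(T_{\mathbf s}V_j(v_{j,s_j},f)\big)\le r. \tag{9}$$

If $h\perp v$, then $\langle Z,h\rangle=\sqrt\lambda\langle G,h\rangle$ under $Q_v$. Apply Lemma 1 given $\mathbf n$, use $n_j\le2N/m$, and average over $\mathbf n$. For every vector $e$ and every $h\perp v$, we obtain
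$$\langle\varphi_j(v,f+h)-\varphi_j(v,f),e\rangle^2\le\chi(\|h\|)\,\langle e,V_j(v,f)e\rangle, \tag{10}$$
where $\chi(u)=\big(\mathbb E\,e^{\lambda u^2G_1^2/\sigma^2}\big)^{2N/m}-1$.

The next proposition shows that the sum is biased if each machine's mean output lies essentially along its own direction. For a given $\nu_2\le\nu_0$, choose
$$\nu_1=\begin{cases}\nu_2,&\theta\le1/2,\\ \nu_0,&\theta>1/2,\end{cases}\qquad f=Fe_1,\qquad F=R\nu_1^\theta. \tag{11}$$
By Lemma 3, this slope satisfies (2) for every $\mathbf s$.

**Proposition 1.** *Assume (11). Let the vectors $\varphi_{j,s}=q_{j,s}v_{j,s}+\omega_{j,s}f$ satisfy*
$$\Big\|T_{\mathbf s}^{1/2}\Big(\sum_j\varphi_{j,s_j}-f\Big)\Big\|^2\le r\quad\text{for all }\mathbf s\in\{1,2\}^m .$$
*If $\sum_j|\omega_{j,s}|\le1/5$ for $s=1,2$, then $r\gtrsim\nu_2^b$.*

*Proof.* Let $p_{j,s}$ and $y_{j,s}$ be the first two coordinates of $\varphi_{j,s}$. For every $\mathbf s$,
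$$\Big|\sum_jp_{j,s_j}-F\Big|\le\sqrt{r/\nu_1},\qquad\Big|\sum_jy_{j,s_j}\Big|\le\sqrt{2r/\nu_2}.$$
Subtract the smallest value of each sum over $\mathbf s$ from its largest value. This gives
$$\sum_j|p_{j,1}-p_{j,2}|\le2\sqrt{r/\nu_1},\qquad\sum_j|y_{j,1}-y_{j,2}|\le2\sqrt{2r/\nu_2}. \tag{12}$$
The form of $\varphi_{j,s}$ implies $y_{j,s}=\sqrt{\nu_2/\nu_1}\,a_js^{-2}(p_{j,s}-\omega_{j,s}F)$. Therefore
$$3p_{j,1}=\frac4{a_j}\sqrt{\frac{\nu_1}{\nu_2}}\,(y_{j,1}-y_{j,2})-(p_{j,1}-p_{j,2})+F(4\omega_{j,1}-\omega_{j,2}).$$
Sum over $j$, and use (12) and $|a_j|\ge1$:
$$3F-3\sqrt{r/\nu_1}\le8\sqrt2\,\frac{\sqrt{r\nu_1}}{\nu_2}+2\sqrt{r/\nu_1}+F .$$
Since $\nu_2\le\nu_1$, it follows that $F\le9\sqrt{r\nu_1}/\nu_2$. Hence $r\ge R^2\nu_1^{2\theta-1}\nu_2^2/81$, and (11) gives the claim. ∎

### 4.3 Deriving the lower bound: proof of Theorem 1

**Step 1: the first term of $\Phi$.** Take
$$\nu_2=\nu_0\min\{1,m^{2\alpha}/N\}^{1/(b+\alpha)},\qquad d=2+\lceil c_1\lambda^{-\alpha}\rceil,$$
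and choose $\nu_1$ and $f$ by (11). With $dO$ the Haar probability measure on the orthogonal group of $\mathbb R^d$, define
$$\bar\varphi_j(v,f)=\int O^\top\varphi_j(Ov,Of)\,dO,\qquad\bar V_j(v,f)=\int O^\top V_j(Ov,Of)\,O\,dO .$$

We first check that the integrands are bounded for $v=v_{j,s}$. For $V_j$, this follows from (9) in the rotated models. Since $\mathbf n$ takes finitely many values, we also have $\operatorname{Tr}\operatorname{Cov}(\psi_j\mid\mathbf n)\le S^2$ for some $S$ independent of $O$ and $\mathbf n$. The local data have a density, so their law is continuous in $O$ in total variation. By Chebyshev's inequality, two such laws at distance less than $1/2$ give conditional means at distance at most $4S$. Compactness of the group now bounds $\varphi_j(Ov,Of)$.

Averaging over the rotated models and applying Jensen's inequality shows that (9) and (10) hold for $\bar\varphi_j$ and $\bar V_j$. Moreover, $\bar\varphi_j(Uv,Uf)=U\bar\varphi_j(v,f)$ for every orthogonal $U$. Taking for $U$ the reflection that fixes the plane $\operatorname{span}(v_{j,s},f)=\operatorname{span}(e_1,e_2)$ and negates its orthogonal complement, we find
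$$\bar\varphi_j(v_{j,s},f)=q_{j,s}v_{j,s}+\omega_{j,s}f$$
for some scalars $q_{j,s}$ and $\omega_{j,s}$.

Fix $l\ge3$. Let $w$ be a unit vector in this plane orthogonal to $v_{j,s}$, and note that $\langle f,w\rangle\ne0$. Let $U$ rotate $\operatorname{span}(w,e_l)$ by a small angle. Then $Uv_{j,s}=v_{j,s}$, the vector $h=Uf-f$ is orthogonal to $v_{j,s}$, and
$$\bar\varphi_j(v_{j,s},f+h)-\bar\varphi_j(v_{j,s},f)=\omega_{j,s}h .$$
As the angle tends to zero, $\langle h,e_l\rangle^2/\|h\|^2\to1$ and $\chi(\|h\|)/\|h\|^2\to2N\zeta\lambda/(m\sigma^2)$. Hence (10) gives
$$\omega_{j,s}^2\le\frac{2N}{m\sigma^2}\,\zeta\lambda\,\langle e_l,\bar V_j(v_{j,s},f)e_l\rangle .$$

Sum over $l=3,\dots,d$ and over $j$, and apply (9) with $\mathbf s=(s,\dots,s)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_j|\omega_{j,s}|\Big)^2\le m\sum_j\omega_{j,s}^2\le\frac{2Nr}{(d-2)\sigma^2}.$$
So either $r\ge(d-2)\sigma^2/(50N)$ or Proposition 1 applies. In both cases,
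$$r\gtrsim\min\Big\{\frac{m^{2\alpha}\nu_2^{-\alpha}}N,\ \nu_2^b\Big\}\gtrsim\min\Big\{1,\frac{m^{2\alpha}}N\Big\}^{\frac b{b+\alpha}} .$$

**Step 2: the second term of $\Phi$.** Now take $d=2$ and $\nu_1=\nu_2=\nu_0$. Since $T_{\mathbf s}\succeq(\nu_0/2)I$, every $f\in\mathbb R^2$ with $\|f\|\le3\delta_0:=R(\nu_0/2)^\theta$ satisfies (2). Put
$$p_{j,s}(f)=\langle\varphi_j(v_{j,s},f),e_1\rangle,\qquad w_{j,s}(f)=\langle e_1,V_j(v_{j,s},f)e_1\rangle,\qquad\Delta=\sqrt{2r/\nu_0}.$$
For all such $f$ and for $s=1,2$, inequality (9) and the argument for (12) give
$$\Big|\sum_jp_{j,s}(f)-\langle f,e_1\rangle\Big|\le\Delta,\qquad\sum_jw_{j,s}(f)\le\Delta^2,\qquad\sum_j|p_{j,1}(f)-p_{j,2}(f)|\le2\Delta. \tag{13}$$

Let $\delta$ be the largest number in $(0,\delta_0]$ with $32N\lambda\delta^2\le\sigma^2$. Since $G_1^2\le4$, we have $\chi(2\delta)\le e^{1/m}-1\le2/m$.

Set $h_j=\frac{4\delta}3(1,-1/a_j)$. Then $h_j\perp v_{j,1}$ and $\delta e_1-h_j\perp v_{j,2}$, and both vectors have norm at most $2\delta$. For $\|f\|\le\delta$, two applications of (10) give
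$$p_{j,2}(f+\delta e_1)-p_{j,1}(f)\le\sqrt{\tfrac2m\,w_{j,2}(f+\delta e_1)}+|p_{j,2}(f+h_j)-p_{j,1}(f+h_j)|+\sqrt{\tfrac2m\,w_{j,1}(f)} .$$
Summing over $j$ and using (13), we get
$$\delta-2\Delta\le2\sqrt2\,\Delta+\sum_j|p_{j,2}(f+h_j)-p_{j,1}(f+h_j)| .$$

Average this inequality over $f$ uniform in the disc of radius $\delta$. For each $j$, the density of $f+h_j$ is at most nine times the uniform density on the disc of radius $3\delta$. By (13), the last sum therefore has mean at most $18\Delta$. Thus $\delta\le23\Delta$. Since $\lambda=\nu_0/m^2$,
$$r\gtrsim\delta^2\gtrsim\min\{1,m^2/N\}.$$
Steps 1 and 2 together prove the first assertion.

**Step 3: the class $\mathcal P_\infty$.** Repeat Step 2 with $\lambda=0$ and $r=2\mathcal R_\infty(\widehat\beta)$. The covariance bounds of Lemma 3 and conditions (1)–(2) remain valid, and $\chi\equiv0$. Now $\delta=\delta_0$, so $r\gtrsim1$. ∎

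## 5 Analysis of DGDFL algorithm

### 5.1 Small eigenvalues of the local empirical operators

In this subsection and the next, assume the hypotheses of Theorem 2 and put $\lambda=1/\tau\in[1/N,1]$. Let $P$ be the spectral projection of $T$ onto its eigenvalues greater than $\lambda$, and let $P^\perp=I-P$. Condition (1) implies
$$\operatorname{rank}P\le2c_0\lambda^{-\alpha},\qquad\mathbb E\|P^\perp Z\|^2\le2c_0\lambda^{1-\alpha}. \tag{14}$$

We first count the observations that can lie near a subspace of codimension $k$.

**Lemma 4.** *Fix integers $k,l\ge1$ and numbers $\rho,\delta\in(0,1)$, and put $M_1=e^6\sqrt{6\pi}$. With probability at least $1-\delta$, every bounded linear $A:L^2(\Omega)\to\mathbb R^k$ with*
$$ATA^*=I_k,\qquad\|A\|_{\rm HS}^2\le\frac{2k\rho^2}{l\lambda} \tag{15}$$
*satisfies*
$$\#\big\{i\le N:\ \|AZ_i\|^2\le4k\rho^2,\ \|P^\perp Z_i\|^2\le l\lambda^{1-\alpha}\big\}\le4N(M_1\Lambda\rho)^k+M_2k\lambda^{-\alpha}\log N+2\log\frac1\delta, \tag{16}$$
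*where $M_2$ depends only on $c_0$ and $\kappa$.*

*Proof.* In an orthonormal eigenbasis of $T$, identify $A$ with a $k\times\infty$ matrix. Call a column a head column if its basis vector lies in the range of $P$, and a tail column otherwise.

Let $\Pi_A$ be the law of a matrix $W$ with mean $A$ and independent Gaussian entries. The variances are $\rho^2/\kappa^2$ in head columns and $\rho^2/(l\lambda^{1-\alpha})$ in tail columns. Let $\Pi_0$ be the centered version in which the head variances are multiplied by $N$. Adding the divergences of the entries, and using (14), (15) and $N\lambda\ge1$, we obtain
$$\begin{aligned}\mathrm{KL}(\Pi_A\|\Pi_0)&\le\frac{k\operatorname{rank}P}2\log N+\frac{\|A\|_{\rm HS}^2}{2\rho^2}\Big(\frac{\kappa^2}N+l\lambda^{1-\alpha}\Big)\\&\le k\big(c_0\lambda^{-\alpha}\log N+\kappa^2+\lambda^{-\alpha}\big).\end{aligned}$$

Define $Wz$ by its coordinate series, and set it to zero where the series diverges. For each $z$, the series converges $\Pi_A$-almost surely. Put
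$$H(W,z)=\mathbf 1\big\{\|Wz\|^2\le12k\rho^2,\ \|P^\perp z\|^2\le l\lambda^{1-\alpha}\big\}.$$
Suppose that $\|z\|\le\kappa$ and $\|P^\perp z\|^2\le l\lambda^{1-\alpha}$. Under $\Pi_A$ we then have $Wz\sim N(Az,\eta I_k)$ with $\eta\le2\rho^2$.

If also $\|Az\|^2\le4k\rho^2$, then $\|Wz\|^2$ has mean at most $6k\rho^2$. Markov's inequality gives $\int H(W,z)\,d\Pi_A\ge1/2$. The count in (16) is therefore at most $2\sum_i\int H(W,Z_i)\,d\Pi_A$.

In the other direction,
$$\int H(W,z)\,d\Pi_A\le e^{6k}\int e^{-\|Wz\|^2/(2\rho^2)}d\Pi_A\le e^{6k}e^{-\|Az\|^2/(2(\rho^2+\eta))}\le e^{6k}e^{-\|Az\|^2/(6\rho^2)}.$$
The resulting bound also holds when $\|P^\perp z\|^2>l\lambda^{1-\alpha}$, since then $H=0$. By (3), its expectation at $z=Z$ is at most $(M_1\Lambda\rho)^k$. Lemma 2 now gives (16). ∎

An allocation may send the curves with large $\|P^\perp Z\|$ to a few machines. We allow for this by giving each machine its own level in the analysis:
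$$l_j=1+\Big\lfloor\frac{4\lambda^{\alpha-1}}{n_j}\sum_{i\in D_j}\|P^\perp Z_i\|^2\Big\rfloor,\qquad\lambda_j=l_j\lambda,$$
$$S_j=(T+\lambda_jI)^{-1/2}(\widehat T_j+\lambda_jI)(T+\lambda_jI)^{-1/2}.$$
The operator $S_j-I$ is compact and self-adjoint. Put $\rho_0=1/(32M_1\Lambda)$ and $k_0=\lceil\log m\rceil+1$, so that $2\le k_0\le m$.

**Proposition 2.** *If $c_*$ is sufficiently small, the following holds with probability at least $1-1/N$. For every partition satisfying (4), every $j$ and every $k\le k_0$, the operator $S_j$ has fewer than $k$ eigenvalues below $\rho_0^2m^{-2/k}$, counted with multiplicity. On this event,*
$$T\preceq(m/\rho_0)^2(\widehat T_j+\lambda_jI),\qquad\operatorname{Tr}\big(T(\widehat T_j+\lambda_jI)^{-1}\big)\lesssim m^2+\lambda^{-\alpha}. \tag{17}$$

*Proof.* We always have $l_j\le1+4\kappa^2N$. Apply Lemma 4 with $\rho=\rho_k:=\rho_0m^{-1/k}$, and take a union bound over $k\le k_0$ and $l\le1+4\kappa^2N$, with total failure probability $1/N$.

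The first term on the right of (16) is at most $N/(8m)$. The other two are $\lesssim\lambda^{-\alpha}(\log N)^2$. By (5), their sum is less than $N/(8m)$ if $c_*$ is small. All the counts are then less than $N/(4m)$.

Suppose that $S_j$ has $k$ eigenvalues below $\rho_k^2$. Then $\langle w,(\widehat T_j+\lambda_jI)w\rangle\le\rho_k^2\langle w,(T+\lambda_jI)w\rangle$ on some $k$-dimensional subspace. Since $\rho_k^2\le1/2$, on this subspace
$$\langle w,\widehat T_jw\rangle+\tfrac12\lambda_j\|w\|^2\le\rho_k^2\langle w,Tw\rangle .$$
In particular, $T$ is positive definite there. Choose a basis $w_1,\dots,w_k$ that is orthonormal for $\langle\cdot,T\cdot\rangle$, and let $Az=(\langle w_1,z\rangle,\dots,\langle w_k,z\rangle)$. This map satisfies (15) with $l=l_j$, and
$$\frac1{n_j}\sum_{i\in D_j}\|AZ_i\|^2\le k\rho_k^2 .$$
At most a quarter of the points of $D_j$ have $\|AZ_i\|^2>4k\rho_k^2$. By the definition of $l_j$, at most a quarter have $\|P^\perp Z_i\|^2>l_j\lambda^{1-\alpha}$. The count in (16) is therefore at least $n_j/2\ge N/(4m)$, a contradiction.

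The case $k=1$ gives the first inequality of (17). For the second, put $B_j=T(T+\lambda_jI)^{-1}$. Then $0\preceq B_j\preceq I$, $\operatorname{Tr}B_j\le c_0\lambda^{-\alpha}$, and the trace in (17) equals $\operatorname{Tr}(B_jS_j^{-1})$.

Fewer than $k_0$ eigenvalues of $S_j$ lie below $\rho_0^2e^{-2}$. The smallest is at least $\rho_0^2/m^2$, and the others are at least $\rho_0^2/m$. Evaluating the trace in an eigenbasis of $S_j$ gives
$$\operatorname{Tr}(B_jS_j^{-1})\le\rho_0^{-2}\big(m^2+k_0m+e^2c_0\lambda^{-\alpha}\big)\lesssim m^2+\lambda^{-\alpha}.\qquad∎$$

### 5.2 Convergence analysis: proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Condition on the curves and the partition. The noise variables remain independent and centered. By (7), the conditional risk is at most $I_1^2+I_2$, where
$$I_1=\sum_j\frac{n_j}N\big\|T^{1/2}\pi_t(\widehat T_j)f\big\|,\qquad I_2=\frac{\sigma^2}N\sum_j\frac{n_j}N\operatorname{Tr}\big(T\,g_t(\widehat T_j)^2\,\widehat T_j\big).$$
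By (6), we always have $I_1\le\kappa\|f\|\lesssim1$ and $I_2\le\sigma^2\kappa^2\tau/N\lesssim1$. The complement of the event in Proposition 2 therefore contributes $\lesssim1/N$ to the risk. We now work on that event.

Put $\vartheta=\min\{\theta,1/2\}$, so that $b/2=\vartheta+1/2\le1$. The Löwner–Heinz inequality and (17) give
$$\|T^a(\widehat T_j+\lambda_jI)^{-a}\|\le(m/\rho_0)^{2a},\qquad0\le a\le1/2 .$$
Since $\tau\lambda_j\ge1$, we also have $(u+\lambda_j)^{b/2}e^{-\tau u}\le\lambda_j^{b/2}$ for $u\ge0$. Writing $f=T^\vartheta T^{\theta-\vartheta}g^*$, we obtain
$$\big\|T^{1/2}\pi_t(\widehat T_j)f\big\|\lesssim m^b\big\|(\widehat T_j+\lambda_jI)^{b/2}\pi_t(\widehat T_j)\big\|\le(m^2\lambda)^{b/2}\,l_j .$$

For $I_2$, inequality (6) gives $ug_t(u)^2\le2/(u+\lambda)\le2l_j/(u+\lambda_j)$. With $\bar l=\sum_j\frac{n_j}Nl_j$, it follows from (17) that
$$I_1^2+I_2\lesssim(m^2\lambda)^b\,\bar l^{\,2}+\frac{m^2+\lambda^{-\alpha}}N\,\bar l .$$

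Finally, $\bar l$ has a bound that does not depend on the partition:
$$1\le\bar l\le1+\frac{4\lambda^{\alpha-1}}N\sum_{i=1}^N\|P^\perp Z_i\|^2 .$$
By (14), $\|Z\|\le\kappa$ and $N\lambda^{1-\alpha}\ge1$,
$$\mathbb E\,\bar l^{\,2}\le2+32\lambda^{2\alpha-2}\Big(4c_0^2\lambda^{2-2\alpha}+\frac{2c_0\kappa^2\lambda^{1-\alpha}}N\Big)\lesssim1 .$$
Taking expectations completes the proof. ∎

*Proof of Corollary 1.* For large $N$, the stated range of $m$ lies in that of Theorem 1, and $\Phi(N,m)\le2$. This gives the lower bound. Also $1\le\tau\le N$, so (5) holds in both cases.

If $\tau_*=(m^{2b}N)^{1/(b+\alpha)}$, then $(m^2/\tau_*)^b$ and $\tau_*^\alpha/N$ both equal $(m^{2\alpha}/N)^{b/(b+\alpha)}$. If $\tau_*=N$, then $\tau_*^\alpha/N$ is at most that quantity, and $(m^2/\tau_*)^b\le m^2/N$. Theorem 2 gives the upper bound in either case. ∎

### 5.3 The stopping time: proof of Theorem 3

Use the models of Section 4.1 with $d=2$, $\nu_2=\min\{\nu_0,m^2/(5\tau)\}$ and $\lambda=\nu_2/m^2$, and choose $\nu_1$ and $f$ by (11). By (7), the mean output of machine $j$ in DGDFL is
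$$\varphi_j(v_{j,s},f)=\Gamma_{j,s}f,\qquad\Gamma_{j,s}=\mathbb E\Big[\frac{n_j}N\big(I-\pi_t(\widehat T_j)\big)\Big].$$
The law $Q_{v_{j,s}}$ is invariant under the reflection that fixes $v_{j,s}$. Hence $v_{j,s}$ and a unit vector $w\perp v_{j,s}$ are eigenvectors of $\Gamma_{j,s}$. If $\omega_{j,s}$ is the eigenvalue of $w$, then $\Gamma_{j,s}f=q_{j,s}v_{j,s}+\omega_{j,s}f$ for some $q_{j,s}$.

Since $0\le1-\pi_t(u)\le\tau u$,
$$0\le\omega_{j,s}\le\tau\,\mathbb E\Big[\frac{n_j}N\langle w,\widehat T_jw\rangle\Big]=\tau\zeta\lambda\,\frac{\mathbb En_j}N .$$
Thus $\sum_j|\omega_{j,s}|\le\tau\lambda\le1/5$. Inequality (9) and Proposition 1 give
$$\mathcal R_\Lambda\big(\overline{\beta_{t,D}}\big)\gtrsim\nu_2^b\gtrsim\min\{1,m^2/\tau\}^b.\qquad∎$$

## 6 Analysis of semi-supervised averaging rules

*Proof of Theorem 4(a).* Draw the labels $J_i$ of Section 4.1 for all $N^*$ curves. Let $\mathcal B$ require both the labeled counts and the total counts to be balanced. By the same Chernoff bound, $\mathbb P(\mathcal B)\ge1-4/N\ge1/2$. Outside $\mathcal B$, allocate cyclically, starting with the labeled curves.

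Let $\mathbf n$ now record both sets of counts. It takes finitely many values, and its law given $\mathcal B$ does not depend on the model. Given $\mathbf n$, the machines are independent, and all curves on machine $j$ have law $Q_{v_{j,s_j}}$. Hence (9) holds.

For a fixed design $Q_v$, the law of the unlabeled curves does not involve the slope. Lemma 1 therefore gives (10) with the same function $\chi$. In Step 1, the local data still have a density, so the averages over the orthogonal group exist. Section 4.3 uses no other property of the rule, and its proof applies unchanged. ∎

*Proof of Theorem 4(b).* Take $\tau=N^{1/(2\theta+\alpha+1)}$ and
$$\psi_j=L_K^{1/2}g_t(T)\frac1N\sum_{i\in D_j}Y_iZ_i .$$
The sum of the $\psi_j$ does not depend on the allocation. By (6), its squared bias is
$$\|T^{1/2}\pi_t(T)f\|^2\le R^2\sup_{u\ge0}u^{2\theta+1}e^{-2\tau u}\lesssim\tau^{-(2\theta+1)}.$$
Since $\mathbb E[Y^2\mid Z]\le\kappa^2\|f\|^2+\sigma^2\lesssim1$, its variance is
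$$\lesssim\frac1N\operatorname{Tr}\big(T^2g_t(T)^2\big)\le\frac{2\mathcal N(1/\tau)}N\lesssim\frac{\tau^\alpha}N .$$
Both terms are of order $N^{-(2\theta+1)/(2\theta+\alpha+1)}$. ∎
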